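# Sparse Drift Recovery from Repeated Short Trajectories: A Short Proof by Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayraktar and Dion-Blanc obtained a high-probability oracle inequality for the Lasso estimator of a sparse drift, computed from $N$ independent and discretely observed diffusion paths. We give a short, self-contained proof of this result. A single moment inequality for stochastic integrals controls the martingale term, the discretisation error and the empirical Gram matrix. No transition density estimate, truncation or covering argument is needed. We recover their thresholds and convergence rates, and show that $N$ may be polylogarithmic in the number of basis functions, instead of quadratic. We also correct a factor of two in their intermediate deterministic statement, which leaves the high-probability result unchanged.

## 1 INTRODUCTION

Repeated observation of a diffusion makes it possible to learn its drift on a fixed time horizon, without ergodicity. We consider $N$ independent solutions on $[0,1]$ of

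$$
\mathrm dX_t=-b_{\theta_0}(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t,\qquad X_0=0,\qquad b_\theta:=\phi_0+\sum_{m=1}^p\theta_m\phi_m, \tag{1}
$$

each sampled with step $1/n$. Here $W$ is a Brownian motion in $\mathbb R^d$, the functions $\phi_m$ and $\sigma$ are known, and $\theta_0\in\mathbb R^p$ has $s$ non-zero entries.

The main result of Bayraktar and Dion-Blanc [2026], hereafter [BD], is that the Lasso [Tibshirani, 1996] satisfies an oracle inequality with probability at least $1-4\varepsilon$, once the penalty and $N$ exceed explicit thresholds. It is the combination of their Theorems 3.1 and 3.4. Our aim is to prove it by elementary means.

**Related work.** The proof in [BD] follows the scheme that Amorino et al. [2025] developed for ergodic diffusions. It first confines the observations to a ball, using a Gaussian bound on the transition density. That bound requires Girsanov's theorem, diffusion bridges and a parametrix expansion with explicit dependence on $d$. Three events are then treated conditionally on this confinement: one by sub-Gaussian concentration, one by moments, and one by Hoeffding's inequality over a net of sparse vectors. We know of no other proof for this model. Nakakita [2025] and Dexheimer and Jeszka [2026] obtain sharper rates for Ornstein–Uhlenbeck processes, using their explicit solution. Fujimori [2019] studies the Dantzig selector with bounded basis functions and assumes the empirical compatibility condition.

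Our tools are classical. The deterministic step is a variant of the cone argument of Bickel et al. [2009]. The entrywise comparison of Gram matrices comes from van de Geer and Bühlmann [2009], and moments of order $\log p$ are used for restricted eigenvalues by van de Geer and Muro [2014]. The moment inequality goes back to Zakai [1967]. The discretisation error is already handled by moments in [BD]. Our observation is that moments suffice for the whole theorem, so that the confinement step can be removed.

**Our Contribution.**

- **One Estimate for Three Events:** We bound the $L^q$ norms of $2p+p^2$ real random variables and apply Markov's inequality once. The only stochastic calculus required is Itô's formula, and no derivative of $\sigma$ is used.
- **Fewer Trajectories:** The same argument replaces the factor $p^2$ in the sample size condition by $s^2$, and so allows $p\gg N$.
- **A Corrected Noise Level:** As printed, with noise thresholds $\lambda/4$, the deterministic Theorem 3.1 of [BD] is false. We prove it with thresholds $\lambda/8$, and show that this smaller event has the announced probability under the original conditions.

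**Organisation of the paper.** Section 2 fixes the setting. Section 3 states the oracle inequality, the probability bounds and the rates. Section 4 gives the counterexample at level $\lambda/4$. The two main proofs are in Appendix A.

## 2 MODEL AND ESTIMATION METHOD

Let $(X^{(j)},W^{(j)})_{1\le j\le N}$ be i.i.d. solutions of (1), where the $W^{(j)}$ are independent Brownian motions in a common filtration. The observation times are $t_i=i\Delta_n$, $0\le i\le n$, with $\Delta_n=1/n$. We write $b:=b_{\theta_0}$ and $\bar X_t:=X_{\lfloor nt\rfloor/n}$.

### 2.1 ASSUMPTIONS AND NOTATIONS

Let $\Phi=(\phi_1,\dots,\phi_p)$ and $\Psi:=\sigma^{-1}\Phi$, with columns $\psi_m$. The empirical and population Gram matrices are

$$
\widehat\Sigma:=\frac1N\sum_{j=1}^N\int_0^1(\Psi^T\Psi)(\bar X^{(j)}_t)\,\mathrm dt,\qquad \Sigma:=\mathbb E\widehat\Sigma .
$$

Fix $\gamma>0$. If $\mathcal I_s(u)$ indexes the $s$ largest entries of $u$ in absolute value, we set

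$$
\mathcal C:=\big\{u\in\mathbb R^p\setminus\{0\}:\ \|u\|_1\le(4+4/\gamma)\|u_{\mathcal I_s(u)}\|_1\big\}.
$$

This is the cone $\mathcal C(s,3+4/\gamma)$ of [BD].

**Assumption 1** (Lipschitz). *Each $\phi_m:\mathbb R^d\to\mathbb R^d$, $0\le m\le p$, is $L_m$-Lipschitz.*

**Assumption 2** (Sparsity). *The parameter set $\Theta\subset\mathbb R^p$ contains $\theta_0$, and $\|\theta_0\|_0=s\ge1$.*

**Assumption 3** (Ellipticity). *The map $\sigma$ is measurable, and $c_\sigma^{-1}I_d\le\sigma\sigma^T\le c_\sigma I_d$ for some $c_\sigma\ge1$.*

**Assumption 4** (Identifiability). *For some $\ell>0$, every $u\in\mathcal C$ satisfies $u^T\Sigma u>\ell\|u\|_2^2$.*

These are Assumptions 1, 2, 3 and 5 of [BD]. Their smoothness assumption on $\sigma$ guarantees that solutions exist, and we have no other use for it.

Our constants depend on the model only through a number $K\ge1$ such that $b$ is $K$-Lipschitz and, for all $x$ and $m$,

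$$
\|\sigma(x)\|_{\rm op}\vee\|\sigma(x)^{-1}\|_{\rm op}\le K,\qquad \|b(x)\|_2\vee\|\phi_m(x)\|_2\le K(\sqrt d+\|x\|_2). \tag{2}
$$

The letter $C$ denotes a positive constant depending only on $K$, whose value may change between occurrences.

**Remark 2.1.** *Condition (2) follows from the assumptions, since one may take*

$$
K=\sqrt{c_\sigma}\ \vee\ \Big[(1+\|\theta_0\|_1)\max_{0\le m\le p}\big(L_m\vee d^{-1/2}\|\phi_m(0)\|_2\big)\Big].
$$

*In [BD], the Lipschitz constants of $b$ and of the $\phi_m$ are bounded in $p$ and $d$ (their Assumption 1 and Remark 2.1). The values $\phi_m(0)$ are likewise absorbed into the constants (their Section B.3).*

### 2.2 ESTIMATOR

For $\lambda>0$, let $\widehat\theta$ be any minimiser over $\Theta$ of $R_{n,N}(\theta)+\lambda\|\theta\|_1$, where

$$
R_{n,N}(\theta):=\frac1N\sum_{j=1}^N\sum_{i=1}^n\Big\|\sigma(X^{(j)}_{t_{i-1}})^{-1}\Big(X^{(j)}_{t_i}-X^{(j)}_{t_{i-1}}+\Delta_nb_\theta(X^{(j)}_{t_{i-1}})\Big)\Big\|_2^2 .
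$$

The prediction error is measured by

$$
\|f\|^2_{\sigma,n,N}:=\frac1N\sum_{j=1}^N\int_0^1\|(\sigma^{-1}f)(\bar X_t^{(j)})\|_2^2\,\mathrm dt,
$$

so that $\|b_\theta-b_v\|^2_{\sigma,n,N}=(\theta-v)^T\widehat\Sigma(\theta-v)$.

## 3 THEORETICAL STUDY OF THE ESTIMATOR

### 3.1 THE RANDOM SETS

The martingale error and the discretisation error are the vectors

$$
\begin{aligned}
M&:=\frac1{nN}\sum_{j=1}^N\int_0^1(\Psi^T\sigma^{-1})(\bar X^{(j)}_t)\,\sigma(X^{(j)}_t)\,\mathrm dW^{(j)}_t,\\
D&:=\frac1{nN}\sum_{j=1}^N\int_0^1(\Psi^T\sigma^{-1})(\bar X^{(j)}_t)\,\big(b(X^{(j)}_t)-b(\bar X^{(j)}_t)\big)\,\mathrm dt .
\end{aligned}
$$

Inserting (1) into the contrast and expanding the square gives

$$
R_{n,N}(\theta)=R_{n,N}(\theta_0)+2(M-D)^T(\theta-\theta_0)+\Delta_n\|b_\theta-b_{\theta_0}\|^2_{\sigma,n,N}. \tag{3}
$$

For $k>0$, the three sets of [BD] are

$$
\mathcal T_{\rm mart}=\{\|M\|_\infty\le\lambda/4\},\qquad \mathcal T_{\rm disc}=\{\|D\|_\infty\le\lambda/4\},
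$$

$$
\mathcal T_{\rm comp}=\{u^T\widehat\Sigma u\ge k^2\|u\|_2^2\ \text{ for all }u\in\mathcal C\}.
$$

We work on the smaller event

$$
\mathcal T:=\{\|M\|_\infty\vee\|D\|_\infty\le\lambda/8\}\cap\mathcal T_{\rm comp}.
$$

### 3.2 ORACLE INEQUALITY

We begin with the deterministic statement, proved in Section A.2.

**Theorem 3.1.** *On $\mathcal T$, every $\theta\in\Theta$ with $\|\theta\|_0\le s$ satisfies*

$$
\|b_{\widehat\theta}-b_{\theta_0}\|_{\sigma,n,N}\le\|b_\theta-b_{\theta_0}\|_{\sigma,n,N}+\frac{3\lambda\sqrt s}{2k\Delta_n}, \tag{4}
$$

*and consequently*

$$
\|b_{\widehat\theta}-b_{\theta_0}\|^2_{\sigma,n,N}\le(1+\gamma)\|b_\theta-b_{\theta_0}\|^2_{\sigma,n,N}+\frac{4\lambda^2s(2+\gamma)^2}{k^2\gamma\Delta_n^2}. \tag{5}
$$

Inequality (5) is the oracle inequality of [BD]. For the probability bounds, we fix $\varepsilon\in(0,1/4)$ and $0<k<\sqrt\ell$. The next result is proved in Section A.3.

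**Theorem 3.2.** *Let Assumptions 1–4 hold and put $q:=2\log(p/\varepsilon)$. There is a constant $C_0=C_0(K)$ such that $\mathbb P(\mathcal T)\ge1-\varepsilon$ whenever*

$$
\lambda\ge C_0\,q\,\max\Big\{\frac{\sqrt d}{n\sqrt N},\frac d{n^{3/2}}\Big\}
\qquad\text{and}\qquad
N\ge C_0\,q^3\,\frac{(4+4/\gamma)^4s^2d^2}{(\ell-k^2)^2}. \tag{6}
$$

**Remark 3.3.** *The parameter dimension $p$ enters (6) only through its logarithm, and the condition on $N$ does not involve $n$.*

It remains to check that (6) covers the conditions of [BD]. With $\Lambda:=\log(nN)$, their thresholds are

$$
\begin{aligned}
\lambda_1&=C_1\frac{\Lambda}{n}\sqrt{\frac dN}\sqrt{\log(2p/\varepsilon)},\qquad
\lambda_2=C_2\frac{sd\Lambda^2}{n^{3/2}}\sqrt{\log(p/\varepsilon)},\qquad N_2=\frac1{n\varepsilon},\\
N_1&=C_3\,d^2p^2\Lambda^4\frac{(5+4/\gamma)^4}{(\ell-k^2)^2}\Big[\log(2/\varepsilon)+\log\big(21^{2s}[p^{2s}\wedge(ep/2s)^{2s}]\big)\Big].
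\end{aligned}
$$

The positive constants $C_1,C_2,C_3$ are left unspecified there, and we denote their minimum by $c$.

**Theorem 3.4** (main result of [BD]). *Let Assumptions 1–4 hold. There is a constant $C_*=C_*(K)$ such that, if $c\sqrt\Lambda\ge C_*$, $\lambda>\max\{\lambda_1,\lambda_2\}$ and $N>\max\{N_1,N_2\}$, then*

$$
\mathbb P(\mathcal T_{\rm mart}\cap\mathcal T_{\rm disc}\cap\mathcal T_{\rm comp})\ge\mathbb P(\mathcal T)\ge1-\varepsilon\ge 1-4\varepsilon .
$$

*In particular, with probability at least $1-\varepsilon$, inequality (5) holds for all $\theta\in\Theta$ with $\|\theta\|_0\le s$.*

The requirement $c\sqrt\Lambda\ge C_*$ only specifies the constants. Since $N>N_2$ forces $\Lambda>1$, the choice $C_1=C_2=C_3=C_*$ works for every $n$. Any other positive constants, even ones independent of $K$ and $s$, work for $n$ large enough, which is the regime of [BD, Theorem 3.2].

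*Proof.* We have $\Lambda>\log(1/\varepsilon)>1$. The bracket in $N_1$ is at least $q/2$, because $(21ep/2s)^{2s}\ge(ep/s)^s\ge e^sp/s\ge p$. Hence

$$
\lambda>C_*\sqrt{\frac{\Lambda q}2}\,\max\Big\{\frac{\sqrt d}{n\sqrt N},\frac d{n^{3/2}}\Big\},
\qquad
N>C_*\frac{\Lambda^2q}2\,\frac{(4+4/\gamma)^4p^2d^2}{(\ell-k^2)^2}. \tag{7}
$$

The first coordinate vector belongs to $\mathcal C$, so Assumption 4 and Lemma A.2 give $\ell<\Sigma_{11}\le Cd$. If $C_*\ge C^2$, the second inequality in (7) therefore yields $N\ge p$. Thus $q=2\log p+2\log(1/\varepsilon)\le4\Lambda$. Substituting $\Lambda\ge q/4$ and $p\ge s$ into (7) gives (6), provided that $C_*\ge32C_0$. Theorems 3.2 and 3.1 conclude the proof. □

### 3.3 CONVERGENCE RATES

**Corollary 3.5.** *Under the conditions of Theorem 3.2 or of Theorem 3.4, with probability at least $1-\varepsilon$,*

$$
\|\widehat\theta-\theta_0\|_2\le\frac{3n\lambda\sqrt s}{2k^2},\qquad\|\widehat\theta-\theta_0\|_1\le\frac{6n\lambda s}{k^2}.
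$$

*Proof.* On $\mathcal T$, take $\theta=\theta_0$ in (4) and in inequality (10) of Section A.2. □

These bounds imply [BD, Corollary 3.5], since $9/4\le4(2+\gamma)^2/\gamma$ and $6\le8(1+\gamma)(2+\gamma)/\gamma^{3/2}$. For fixed $\varepsilon$ and $p\ge2$, the choice $\lambda=2\max\{\lambda_1,\lambda_2\}$ gives an $l_2$ error of order at most

$$
\frac1{k^2}\max\Big\{\Lambda\sqrt{\frac{ds\log p}N},\ d\Lambda^2\sqrt{\frac{s^3\log p}n}\Big\}.
$$

The ratio of the second term to the first is $s\Lambda\sqrt{dN/n}$. This recovers both regimes of [BD, Corollary 3.6].

## 4 ILLUSTRATION AT THE CRITICAL NOISE LEVEL

This section is not used in any proof. It shows that $\mathcal T$ cannot be replaced by $\mathcal T_{\rm mart}\cap\mathcal T_{\rm disc}\cap\mathcal T_{\rm comp}$ in Theorem 3.1. On the larger event, the linear term in (3) can cancel the penalty outside the support of $\theta$. The error may then leave the cone, and inequality (19) of [BD] does not follow. The poor behaviour of an under-penalised Lasso is well known in regression [see e.g. Bellec, 2018].

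**Model.** Take $d=p=50$, $s=1$, $\gamma=4$, $k=1/2$, $\Theta=\mathbb R^p$, $\sigma=I_d$, $\phi_0(x)=x$ and $\theta_0=-e_1$. With $\mathbf 1=(1,\dots,1)^T$, let $\Phi$ be the constant matrix $(I_p+144\,\mathbf 1\mathbf 1^T)^{-1/2}$. Then

$$
\widehat\Sigma=\Sigma=I_p-\tfrac{144}{7201}\mathbf 1\mathbf 1^T .
$$

For $u\in\mathcal C$ we have $|\mathbf 1^Tu|\le5\|u\|_2$, hence $u^T\Sigma u>\|u\|_2^2/2$. All assumptions of [BD] hold with $\ell=1/2$, and $\mathcal T_{\rm comp}$ always occurs. Let $n$ and $N$ be arbitrary and let $0<\lambda<1/(145n)$.

**Failure at one value of the noise.** Suppose that $M=-D=-\frac\lambda4\mathbf 1$, and put $h:=n\lambda\Sigma^{-1}e_1=n\lambda(e_1+144\cdot\mathbf 1)$. The sign vector of $\theta_0+h$ is $\mathbf 1-2e_1$. By (3), the gradient of the penalised contrast at this point is

$$
2\Delta_n\Sigma h-\lambda\mathbf 1+\lambda(\mathbf 1-2e_1)=0 .
$$

By strong convexity, $\widehat\theta=\theta_0+h$. For $\theta=\theta_0$, the left side of (5) is $h^T\Sigma h=145n^2\lambda^2$, while the right side is $144n^2\lambda^2$.

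**Failure with positive probability.** Strong convexity also makes $\widehat\theta$ continuous in $(M,D)$. So (5) fails in a neighbourhood of a vertex of the cube $[-\lambda/4,\lambda/4]^{2p}$.

Up to a deterministic term, $X_t$ equals $\int_0^te^{u-t}\mathrm dW_u$. Hence, up to a deterministic shift,

$$
(M,D)=\frac1{nN}\sum_{j=1}^N\Big(\Phi^T\!\int_0^1\mathrm dW^{(j)}_u,\ \Phi^T\!\int_0^1g(u)\,\mathrm dW^{(j)}_u\Big),
$$

where $g$ is deterministic and $g(u)=1-e^{u-1}$ on $(t_{n-1},1)$. The functions $1$ and $g$ are linearly independent and $\Phi$ is invertible, so $(M,D)$ is a non-degenerate Gaussian vector. It falls in the intersection of that neighbourhood with the cube with positive probability.

## 5 CONCLUSION AND LIMITATIONS

On a fixed time horizon, Gronwall's lemma gives moments of order $\sqrt{dq}$ for the diffusion. This is enough to prove the oracle inequality of [BD] and to weaken its sample size condition. Our constants grow exponentially with $K$, and we do not claim that the powers of $d$, $n$ or $\log p$ are optimal.

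## A PROOFS

For a random vector or matrix $Y$, we write $\|Y\|_{L^q}$ for the $L^q$ norm of its Euclidean or Frobenius norm.

### A.1 TECHNICAL LEMMAS

The first lemma is classical. Part (i) is Zakai's inequality, and part (ii) is a Marcinkiewicz–Zygmund inequality, obtained by the usual symmetrisation. We include the proofs for completeness.

**Lemma A.1.** *Let $q\ge2$.*

*(i) If the $B^{(j)}$ are independent Brownian motions in a common filtration and the $H^{(j)}$ are progressively measurable matrix processes, then*

$$
\Big\|\sum_{j=1}^N\int_0^1H^{(j)}_t\,\mathrm dB^{(j)}_t\Big\|^2_{L^q}\le q\sum_{j=1}^N\int_0^1\|H^{(j)}_t\|^2_{L^q}\,\mathrm dt,
$$

*whenever the right side is finite.*

*(ii) If $Y_1,\dots,Y_N$ are i.i.d. real variables in $L^q$, then*

$$
\Big\|\frac1N\sum_{j=1}^N(Y_j-\mathbb EY_j)\Big\|_{L^q}\le\sqrt{2\pi q/N}\,\|Y_1\|_{L^q}.
$$

*Proof.* (i) Let $Z_t$ be the sum of the integrals up to time $t$. By stopping and Fatou's lemma, we may assume that $Z$ is bounded. Put $f(t):=\mathbb E\|Z_t\|_2^q$ and $g(t):=\sum_j\|H^{(j)}_t\|^2_{L^q}$. The Hessian of $\|z\|_2^q$ is at most $q^2\|z\|_2^{q-2}I$. For $\delta>0$, Itô's formula and Hölder's inequality thus give

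$$
f(t)\le F(t):=\delta+\frac{q^2}2\int_0^tf(u)^{1-2/q}g(u)\,\mathrm du .
$$

It follows that $(F^{2/q})'\le qg$ almost everywhere. Integrate over $[0,1]$ and let $\delta\to0$.

(ii) Take an independent copy $(Y_j')$ of $(Y_j)$, and independent real Brownian motions $B^{(j)}$ that are independent of both. The signs $\eta_j$ of $B^{(j)}_1$ satisfy $\mathbb E[B_1^{(j)}\mid\eta_j]=\sqrt{2/\pi}\,\eta_j$. By Jensen's inequality and the symmetry of $Y_j-Y_j'$,

$$
\Big\|\sum_j(Y_j-\mathbb EY_j)\Big\|_{L^q}\le\Big\|\sum_j\eta_j(Y_j-Y'_j)\Big\|_{L^q}\le2\Big\|\sum_j\eta_jY_j\Big\|_{L^q}\le\sqrt{2\pi}\,\Big\|\sum_jY_jB^{(j)}_1\Big\|_{L^q}.
$$

Apply (i) with $H^{(j)}\equiv Y_j$, the $Y_j$ being included in the initial $\sigma$-field. □

**Lemma A.2.** *For $q\ge2$, $0\le u\le t\le1$ and $1\le m\le p$,*

$$
\|\psi_m(X_t)\|_{L^q}\le C\sqrt{dq},\qquad\|X_t-X_u\|_{L^q}\le C\sqrt{dq(t-u)}.
$$

*Proof.* Let $J_t:=\int_0^t\sigma(X_v)\,\mathrm dW_v$. The Frobenius norm of $\sigma$ is at most $K\sqrt d$, so Lemma A.1(i) gives

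$$
\|J_t-J_u\|_{L^q}\le K\sqrt{dq(t-u)}. \tag{8}
$$

Set $V_t:=\sqrt d+\|X_t\|_2$ and $G_t:=\sqrt d+\|J_t\|_2$. By (1) and (2), $V_t\le G_t+K\int_0^tV_v\,\mathrm dv$. Gronwall's lemma, applied to each path, yields

$$
V_t\le G_t+K\int_0^te^{K(t-v)}G_v\,\mathrm dv .
$$

Taking $L^q$ norms and using (8), we get $\|V_t\|_{L^q}\le2Ke^K\sqrt{dq}$. Both claims follow, because $\|\psi_m(X_t)\|_2\le K^2V_t$ and $\|X_t-X_u\|_2\le K\int_u^tV_v\,\mathrm dv+\|J_t-J_u\|_2$. □

### A.2 PROOF OF THEOREM 3.1

Let $S$ be the support of $\theta$, and put

$$
h:=\widehat\theta-\theta,\qquad x:=\|b_{\widehat\theta}-b_{\theta_0}\|_{\sigma,n,N},\qquad y:=\|b_\theta-b_{\theta_0}\|_{\sigma,n,N}.
$$

On $\mathcal T$ we have $2\|M-D\|_\infty\le\lambda/2$. The minimality of $\widehat\theta$ and identity (3) give

$$
\Delta_n(x^2-y^2)\le\frac\lambda2\|h\|_1+\lambda\big(\|\theta\|_1-\|\widehat\theta\|_1\big)\le\frac\lambda2\big(3\|h_S\|_1-\|h_{S^c}\|_1\big). \tag{9}
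$$

If $x<y$, then (4) is immediate. If $x\ge y$, then (9) forces $\|h\|_1\le4\|h_S\|_1$, so $h\in\mathcal C\cup\{0\}$. The Cauchy–Schwarz inequality and $\mathcal T_{\rm comp}$ then give

$$
\|h\|_1\le4\sqrt s\,\|h\|_2,\qquad k\|h\|_2\le\|b_{\widehat\theta}-b_\theta\|_{\sigma,n,N}\le x+y. \tag{10}
$$

Using $\|h_S\|_1\le\sqrt s\|h\|_2$ in (9), we obtain

$$
\Delta_n(x-y)(x+y)\le\frac{3\lambda\sqrt s}{2k}(x+y).
$$

Dividing by $x+y$ proves (4), the case $x+y=0$ being trivial. Finally, (5) follows from $(y+r)^2\le(1+\gamma)y^2+(1+1/\gamma)r^2$ and $\frac94(1+\gamma)\le4(2+\gamma)^2$. □

### A.3 PROOF OF THEOREM 3.2

Note that $q=2\log(p/\varepsilon)>2$. We bound the entries of $M$, $D$ and $\widehat\Sigma-\Sigma$ in $L^q$. In each of the next three displays, the last step is Lemma A.2.

**The martingale term.** By Lemma A.1(i) and (2),

$$
\|M_m\|_{L^q}\le\frac{K^2\sqrt{qN}}{nN}\sup_{t\le1}\|\psi_m(X_t)\|_{L^q}\le C\,\frac{q\sqrt d}{n\sqrt N}.
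$$

**The discretisation term.** By the Minkowski and Cauchy–Schwarz inequalities,

$$
\|D_m\|_{L^q}\le\frac{K^2}n\int_0^1\|\psi_m(\bar X_t)\|_{L^{2q}}\|X_t-\bar X_t\|_{L^{2q}}\,\mathrm dt\le C\,\frac{qd}{n^{3/2}}.
$$

**The Gram matrix.** By Lemma A.1(ii), applied to $Y_j=\int_0^1(\psi_m^T\psi_{m'})(\bar X^{(j)}_t)\,\mathrm dt$,

$$
\|(\widehat\Sigma-\Sigma)_{mm'}\|_{L^q}\le\sqrt{\frac{2\pi q}N}\,\sup_{t\le1}\|\psi_m(X_t)\|_{L^{2q}}\|\psi_{m'}(X_t)\|_{L^{2q}}\le C\,\frac{q^{3/2}d}{\sqrt N}.
$$

**Conclusion.** Fix one value of $C$ for these three bounds. By Markov's inequality, each of the $2p+p^2$ variables exceeds $e$ times its bound in absolute value with probability at most $e^{-q}=\varepsilon^2/p^2$. Outside an event of probability at most $3\varepsilon^2\le\varepsilon$, none of them does.

In that case, condition (6) with $C_0:=\max\{8eC,e^2C^2\}$ gives

$$
\|M\|_\infty\vee\|D\|_\infty\le\frac\lambda8,\qquad \rho:=\max_{m,m'}|(\widehat\Sigma-\Sigma)_{mm'}|\le\frac{\ell-k^2}{(4+4/\gamma)^2s}.
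$$

Every $u\in\mathcal C$ satisfies $\|u\|_1^2\le(4+4/\gamma)^2s\|u\|_2^2$. By Assumption 4,

$$
u^T\widehat\Sigma u\ge u^T\Sigma u-\rho\|u\|_1^2\ge k^2\|u\|_2^2 .
$$

Hence $\mathcal T$ occurs. □
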